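\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ML}{\mathcal{E}_{\alpha}}
\newcommand{\ind}{\mathbf{1}}

\title{\textbf{Fractional Bessel Process with Constant Drift:\\ A Short Proof of the Spectral Representation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Papi\'c obtained the spectral representation of the transition density of a Bessel process of order $\nu>-1$, $\nu\neq-1/2$, with constant drift $\mu\neq0$, time-changed by an independent inverse stable subordinator. The representation holds for every positive starting point, and for the starting point $0$ if $\nu<1/2$. We give a short proof of this theorem, including absolute convergence, in the same range of parameters. Like the original proof, ours starts from Linetsky's formula for the process without time change, but it uses no asymptotic formulas for special functions. Positivity controls the discrete spectrum and the bottom of the continuous spectrum together, and one application of Gronwall's inequality controls the rest.

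\bigskip
\noindent\textbf{Key words.} Fractional Bessel process, Inverse stable subordinator, Spectral measure, Transition density, Gronwall's inequality.

\bigskip
\noindent\textbf{Mathematics Subject Classification (2020):} 60J60, 60G22, 34L10, 35R11.

\section{Introduction}\label{intro}

The Bessel process with constant drift describes the workload of a polling system in heavy traffic \citep{CPR}. \citet{Linetsky} expanded its transition density into a series of Laguerre polynomials and an integral of Whittaker functions. \citet{Papic} introduced the fractional Bessel process by running this diffusion on an inverse $\alpha$-stable clock. The main result of that paper, Theorem 3.4, says that Linetsky's expansion survives the time change, with each factor $e^{-\lambda t}$ replaced by the Mittag-Leffler function $\ML(-\lambda t^\alpha)$.

Formally, this follows by averaging over the clock. The content of the theorem is that the average may be taken inside the series and the integral. Results of this kind were proved earlier for Pearson diffusions by \citet{LMS} and \citet{LPSS}, and for more general clocks by \citet{ALP}. As in \citet{LPSS}, the interchange is justified in \citet[Lemmas 3.1 and 3.2]{Papic} by asymptotic analysis. Six asymptotic formulas are used. Two, for Laguerre polynomials and a ratio of gamma functions, deal with the series. Two, for the Whittaker and gamma functions with a large imaginary parameter, deal with the lower end of the integral. The last two, for the Whittaker and Mittag-Leffler functions with a large argument, deal with the upper end. For the starting point $0$, the estimate of the integral is omitted there as being similar.

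We keep the reduction to Fubini's theorem, and replace the asymptotic analysis by two observations. First, on the diagonal Linetsky's formula has only nonnegative terms, so the spectral measure is finite on bounded sets. This settles the whole series and the lower end of the integral at once. Second, at the upper end it is enough to know that the Whittaker function is bounded, and this can be read off from its differential equation. The same argument covers the four parameter regimes of the theorem and the starting point $0$.

Both tools are classical. The first is a variant of the usual local bound for a spectral function \citep[Chapter 9]{CL}, and the second is the energy estimate for a perturbed harmonic oscillator (see, e.g., \citealp{Bellman}). Much finer estimates for equations of this type can be found in \citet{KST} and \citet{DR}, but we do not need them. The theorem is Papi\'c's, and our contribution is only the shorter proof. We take for granted Linetsky's formula, the Laplace transform of the clock, and the basic identities for confluent hypergeometric functions stated below.

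Section \ref{bessel} states Linetsky's formula and writes it as a single integral. Section \ref{frac} defines the fractional process and proves the theorem.

\section{Bessel process}\label{bessel}

Throughout, $\nu>-1$, $\nu\neq-1/2$ and $\mu\neq0$. The Bessel process with constant drift $(X(t),\,t\geq0)$ is the diffusion on $[0,\infty)$ with generator
\begin{equation*}
\mathcal{G}f(x)=\frac12f''(x)+\left(\frac{\nu+\frac12}{x}+\mu\right)f'(x).
\end{equation*}
The origin is instantaneously reflecting if $\nu<0$ and is an entrance boundary if $\nu\geq0$. We write $p(x,t;y)$ for the density of $X(t)$ at $x$ when $X(0)=y$, and put
\begin{gather*}
\beta=-\mu\left(\nu+\tfrac12\right),\qquad a_n=n+\nu+\tfrac12,\qquad
\lambda_n=\frac12\left(\mu^2-\frac{\beta^2}{a_n^2}\right),\qquad k=k(\lambda)=\sqrt{2\lambda-\mu^2},\\
w(x)=x^{2\nu+1}e^{2\mu x},\qquad
g(\eta)=\frac{e^{\pi\eta}}{2\pi}\left|\frac{\Gamma(\frac12+\nu+i\eta)}{\Gamma(1+2\nu)}\right|^2 .
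\end{gather*}
For $\lambda<\mu^2/2$ we take $k=i\sqrt{\mu^2-2\lambda}$. Note that $0<\lambda_n<\mu^2/2$ for $n\geq1$, and that $g$ is continuous on $\mathbb{R}$ because $\frac12+\nu$ is not a pole of $\Gamma$. For $\mu<0$ the stationary density is $\pi(x)=(-2\mu)^{2\nu+2}w(x)/\Gamma(2\nu+2)$.

Let $M(a,b,z)=\sum_{j\geq0}(a)_jz^j/((b)_j\,j!)$ be Kummer's function. It satisfies Kummer's identity $M(a,b,z)=e^zM(b-a,b,-z)$. The Laguerre polynomials and the Whittaker function are
\begin{equation}\label{special}
\begin{gathered}
L_n^{2\nu}(z)=L_n^{2\nu}(0)\,M(-n,1+2\nu,z),\qquad L_n^{2\nu}(0)=\frac{\Gamma(2\nu+n+1)}{n!\,\Gamma(2\nu+1)},\\
M_{\chi,\nu}(z)=z^{\nu+1/2}e^{-z/2}M(\nu+\tfrac12-\chi,1+2\nu,z),
\end{gathered}
\end{equation}
with the principal power, and $M_{\chi,\nu}$ solves Whittaker's equation
\begin{equation}\label{whittaker}
F''(z)+\left(-\frac14+\frac{\chi}{z}+\frac{\frac14-\nu^2}{z^2}\right)F(z)=0
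\end{equation}
(see \citealp[Sections 13.2, 13.6 and 13.14]{NIST}).

We quote Proposition 1 of \citet{Linetsky} as it is given in \citet[Section 2]{Papic}, with indicators in place of the four parameter regimes. For $t>0$, $x>0$ and $y\geq0$, the transition density is finite and equals
\begin{equation}\label{linetsky}
p(x,t;y)=\ind_{\{\mu<0\}}\pi(x)+\ind_{\{\beta>0\}}\sum_{n=1}^\infty e^{-\lambda_nt}A_n(x,y)+\int_{\mu^2/2}^\infty e^{-\lambda t}K(\lambda;x,y)\,d\lambda .
\end{equation}
A term with a vanishing indicator is absent, and
\begin{align}
A_n(x,y)&=\frac{n!\,\beta\,(2\beta x)^{2\nu+1}}{a_n^{2\nu+3}\,\Gamma(2\nu+n+1)}\,e^{2\mu x-\mu n(x+y)/a_n}
L_n^{2\nu}\!\left(\frac{2\beta x}{a_n}\right)L_n^{2\nu}\!\left(\frac{2\beta y}{a_n}\right),\nonumber\\
K(\lambda;x,y)&=k^{-1}g(\beta/k)\left(\frac xy\right)^{\nu+1/2}e^{\mu(x-y)}M_{i\beta/k,\nu}(-2iky)\,M_{-i\beta/k,\nu}(2ikx),\quad y>0,\label{Ky}\\
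K(\lambda;x,0)&=k^{\nu-1/2}g(\beta/k)\,e^{i\pi(\nu/2+1/4)}(2x)^{\nu+1/2}e^{\mu x}M_{i\beta/k,\nu}(-2ikx).\label{K0}
\end{align}

All terms of \eqref{linetsky} are built from one function, the eigenfunction of $\mathcal G$ normalized at the origin. For $x\geq0$ and $\lambda\geq0$ define
\begin{equation}\label{phi}
\varphi(x,\lambda)=e^{(ik-\mu)x}\sum_{j=0}^\infty\frac{(-2x)^j}{j!}\prod_{l=0}^{j-1}\frac{\beta+ika_l}{l+1+2\nu}.
\end{equation}
For bounded $k$ the factors of the product are bounded uniformly in $l$. Hence $\varphi$ is jointly continuous, and $\varphi(0,\lambda)=1$. For $k\neq0$, definition \eqref{phi} reads
\begin{equation*}
\varphi(x,\lambda)=e^{(ik-\mu)x}M(\nu+\tfrac12-i\beta/k,\,1+2\nu,\,-2ikx).
\end{equation*}
The function $\varphi$ is real: this is clear when $ik$ is real, and it is Kummer's identity when $k>0$. If $\mu<0$, then $ik(0)=\mu$ and $\varphi(x,0)=1$. If $\beta>0$ and $n\geq1$, then $ik(\lambda_n)=-\beta/a_n$. Thus \eqref{special} gives
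\begin{align*}
e^{-\mu nx/a_n}L_n^{2\nu}(2\beta x/a_n)&=L_n^{2\nu}(0)\,\varphi(x,\lambda_n)&&(\beta>0,\ n\geq1),\\
M_{\pm i\beta/k,\nu}(\mp2ikx)&=e^{\mp i\pi(\nu/2+1/4)}(2kx)^{\nu+1/2}e^{\mu x}\varphi(x,\lambda)&&(k>0).
\end{align*}
After these substitutions, \eqref{linetsky} becomes, term by term,
\begin{equation}\label{compact}
p(x,t;y)=w(x)\int_{[0,\infty)}e^{-\lambda t}\varphi(x,\lambda)\varphi(y,\lambda)\,\rho(d\lambda),\qquad x>0,\ y\geq0,
\end{equation}
where $\rho$ is the positive measure
\begin{align*}
\rho={}&\ind_{\{\mu<0\}}\frac{(-2\mu)^{2\nu+2}}{\Gamma(2\nu+2)}\,\delta_0
+\ind_{\{\beta>0\}}\sum_{n=1}^\infty\frac{n!\,\beta\,(2\beta)^{2\nu+1}L_n^{2\nu}(0)^2}{a_n^{2\nu+3}\,\Gamma(2\nu+n+1)}\,\delta_{\lambda_n}\\
&+\ind_{\{\lambda>\mu^2/2\}}\,2^{2\nu+1}k^{2\nu}g(\beta/k)\,d\lambda .
\end{align*}

\section{Fractional Bessel process}\label{frac}

Fix $0<\alpha<1$. Let $D$ be a subordinator, independent of $X$, with $\mathbb{E}e^{-\theta D(s)}=e^{-s\theta^\alpha}$, and let $E(t)=\inf\{s>0:D(s)>t\}$. The fractional Bessel process is $X_\alpha(t)=X(E(t))$. Its transition density $p_\alpha(\cdot,t;y)$ is the density of $X_\alpha(t)$ when $X_\alpha(0)=y$.

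For $t>0$, the variable $E(t)$ has a density $f_t$ on $(0,\infty)$, and
\begin{equation}\label{laplace}
\int_0^\infty e^{-\lambda\tau}f_t(\tau)\,d\tau=\ML(-\lambda t^\alpha),\quad\lambda\geq0,\qquad\text{where}\quad\ML(z)=\sum_{j=0}^\infty\frac{z^j}{\Gamma(1+\alpha j)}
\end{equation}
(see, e.g., \citealp[(4.1)]{LPSS}). In particular $0<\ML(-\lambda t^\alpha)\leq1$. We also use the well-known bound
\begin{equation}\label{decay}
\ML(-\lambda t^\alpha)\leq\frac{2}{\lambda t^\alpha},\qquad\lambda>0
\end{equation}
(\citealp[Theorem 4]{Simon}, gives a sharper one). To check it, note that by Markov's inequality
\begin{equation*}
P(E(t)<s)\leq P(D(s)>t)\leq\frac{\mathbb{E}[1-e^{-D(s)/t}]}{1-e^{-1}}\leq2st^{-\alpha},
\end{equation*}
and integrate against $\lambda e^{-\lambda s}\,ds$.

\subsection{Spectral representation of the transition density}

The first lemma deals with the bounded part of the spectrum, which contains all the eigenvalues and the threshold $\mu^2/2$. The second deals with large $\lambda$.

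\begin{lemma}\label{low}
For every $\Lambda>0$ we have $\rho([0,\Lambda])<\infty$.
\end{lemma}

\begin{proof}
Since $\varphi$ is jointly continuous and $\varphi(0,\cdot)=1$, there is $z>0$ such that $\varphi(z,\lambda)\geq\frac12$ for all $\lambda\in[0,\Lambda]$. For $x=y=z$ the integrand in \eqref{compact} is nonnegative, so
\begin{equation*}
\tfrac14\,e^{-\Lambda}\,w(z)\,\rho([0,\Lambda])\leq p(z,1;z)<\infty.\qedhere
\end{equation*}
\end{proof}

\begin{lemma}\label{high}
For every $x>0$ we have $\sup_{k\geq1}|M_{\pm i\beta/k,\nu}(\mp2ikx)|<\infty$.
\end{lemma}

\begin{proof}
The two choices of sign give complex conjugates, so we take the upper one. Put $\eta=\beta/k$ and $u(r)=M_{i\eta,\nu}(-2ir)$ for $r>0$. By \eqref{whittaker},
\begin{equation*}
u''+u=-Vu,\qquad V(r)=\frac{2\eta}{r}+\frac{\frac14-\nu^2}{r^2}.
\end{equation*}
Hence the energy $H_\eta=|u|^2+|u'|^2$ satisfies $H_\eta'=-2V\operatorname{Re}(\bar uu')\leq|V|H_\eta$. Gronwall's inequality on $[x,kx]$ gives
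\begin{equation*}
|u(kx)|^2\leq H_\eta(x)\exp\left(2|\beta|\frac{\log k}{k}+\frac{|\frac14-\nu^2|}{x}\right).
\end{equation*}
The right-hand side is bounded for $k\geq1$, because $H_\eta(x)$ is continuous in $\eta$ and $|\eta|\leq|\beta|$.
\end{proof}

\begin{theorem}[{\citealp[Theorem 3.4]{Papic}}]\label{main}
Let $\nu>-1$, $\nu\neq-1/2$, $\mu\neq0$, $0<\alpha<1$ and $t>0$. Suppose that $y>0$, or that $y=0$ and $\nu<1/2$. Then the fractional Bessel process has the transition density
\begin{equation}\label{result}
\begin{split}
p_\alpha(x,t;y)={}&\ind_{\{\mu<0\}}\pi(x)+\ind_{\{\beta>0\}}\sum_{n=1}^\infty\ML(-\lambda_nt^\alpha)A_n(x,y)\\
&+\int_{\mu^2/2}^\infty\ML(-\lambda t^\alpha)K(\lambda;x,y)\,d\lambda .
\end{split}
\end{equation}
The series and the integral converge absolutely for every $x>0$.
\end{theorem}

\begin{proof}
By independence and Tonelli's theorem, $X_\alpha(t)$ has the density
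\begin{equation}\label{mixture}
p_\alpha(x,t;y)=\int_0^\infty p(x,\tau;y)f_t(\tau)\,d\tau .
\end{equation}
Fix $x>0$ and insert \eqref{compact}. By \eqref{laplace} and Fubini's theorem, we obtain
\begin{equation*}
p_\alpha(x,t;y)=w(x)\int_{[0,\infty)}\ML(-\lambda t^\alpha)\varphi(x,\lambda)\varphi(y,\lambda)\,\rho(d\lambda),
\end{equation*}
which is \eqref{result}, provided that
\begin{equation}\label{absolute}
w(x)\int_{[0,\infty)}\ML(-\lambda t^\alpha)\,|\varphi(x,\lambda)\varphi(y,\lambda)|\,\rho(d\lambda)<\infty .
\end{equation}
Condition \eqref{absolute} is also the asserted absolute convergence.

Split this integral at $\Lambda=(\mu^2+1)/2$, that is, at $k=1$. On $[0,\Lambda]$ the integrand is continuous and $\rho$ is finite by Lemma \ref{low}, so this part is finite. For $k\geq1$ the factor $g(\beta/k)$ is bounded. By Lemma \ref{high}, formulas \eqref{Ky} and \eqref{K0} therefore give $|K|\leq Ck^{-1}$ if $y>0$ and $|K|\leq Ck^{\nu-1/2}$ if $y=0$, with $C$ independent of $k$. Using \eqref{decay}, $\lambda\geq k^2/2$ and $d\lambda=k\,dk$, we find that the remaining part of \eqref{absolute} is
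\begin{equation*}
\int_\Lambda^\infty\ML(-\lambda t^\alpha)\,|K(\lambda;x,y)|\,d\lambda\leq\frac{4C}{t^\alpha}\times
\begin{cases}
\int_1^\infty k^{-2}\,dk,&y>0,\\[3pt]
\int_1^\infty k^{\nu-3/2}\,dk,&y=0.
\end{cases}
\end{equation*}
This is finite, since $\nu<1/2$ when $y=0$.
\end{proof}

\begin{remark}
The two lines of \eqref{result} are the functions $p_{\alpha,d}$ and $p_{\alpha,c}$ of \citet{Papic}. The series displayed separately there for $y=0$ results from inserting the value of $L_n^{2\nu}(0)$ given in \eqref{special}. The formulas there are also written for $x=0$, a single point that does not affect a density. Every term carries the factor $x^{2\nu+1}$, so at that point all terms vanish if $\nu>-1/2$ and are undefined if $\nu<-1/2$.
\end{remark}

\begin{remark}
The condition $\nu<1/2$ for $y=0$ enters only in the last line of the proof. The density \eqref{mixture} exists for $\nu\geq1/2$ as well, and \eqref{result} then holds in the sense of Abel summation in $L^1(dx)$. Indeed, repeat the proof with $E(t)+\varepsilon$ in place of $E(t)$, where $\varepsilon>0$. This inserts a factor $e^{-\varepsilon\lambda}$, which makes the last integral converge for every $\nu$. Hence $X(E(t)+\varepsilon)$ has the density
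\begin{equation*}
w(x)\int_{[0,\infty)}e^{-\varepsilon\lambda}\,\ML(-\lambda t^\alpha)\,\varphi(x,\lambda)\,\rho(d\lambda).
\end{equation*}
Extend $f_t$ by zero to the negative half-line. By \eqref{mixture}, the $L^1$ distance between this density and $p_\alpha(\cdot,t;0)$ is at most $\int|f_t(\tau-\varepsilon)-f_t(\tau)|\,d\tau$, which tends to $0$ as $\varepsilon\downarrow0$.
\end{remark}

\end{document}
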